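\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\spn}{span}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Rset}{\mc{R}_{\mathrm{set}}}
\newcommand{\Rratio}{\mc{R}_{\mathrm{ratio}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{On the Rashomon ratio and the span of a few random classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{abstract}
A family of classifiers with Rashomon ratio $R$ has to be sampled about $1/R$ times before a good classifier appears. We determine how far this number drops when the sampled parameter vectors may be combined linearly. For a family with $D$ parameters and a rotation-invariant measure, the worst-case answer is $(1+o(1))N^*$, where
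\[
N^*=D\bigl(1-R^{2/D}\bigr)\le 2\ln(1/R).
\]
The span of $(1+\varepsilon)N^*$ random parameter vectors meets the Rashomon set, except with exponentially small probability, whatever the model, the loss and the data. No convexity or continuity is assumed. Conversely, $(1-\varepsilon)N^*$ vectors fail for affine classifiers applied to a mixture of two Gaussians, so this simple problem is asymptotically the worst one. In geometric terms, caps are asymptotically the hardest sets for a random subspace to meet, among all measurable subsets of the sphere with a given measure. As a consequence, the intrinsic dimension of a learning problem is at most $(2+o(1))\ln(1/R)$, and the constant $2$ is optimal.

\section{Introduction}
The Rashomon set of a learning problem collects the classifiers whose loss is within $\gamma$ of the best possible \cite{breiman}, and the Rashomon ratio $R$ is the share of the family that it occupies \cite{semenova}. Coupkova and Boutin \cite{cb} studied this ratio for infinite families equipped with a probability measure, and used it to justify learning within a small random subfamily $\mc F_1$. Their argument has two steps. If $\mc F_1$ meets the Rashomon set and has a small growth function, then restricting to $\mc F_1$ costs little accuracy \cite[Theorem 2]{cb}. And $\mc F_1$ does meet the Rashomon set, with probability $1-\delta$, if it consists of about $\ln(1/\delta)/R$ independent draws \cite[Theorem 3]{cb}.

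The second step is the expensive one, since ratios as small as $10^{-39}$ are regarded as large in \cite{cb}. It cannot be improved while $\mc F_1$ contains only the draws themselves. The first step, however, allows $\mc F_1$ to be infinite. The simplest infinite family that can be built from $N$ draws is the linear span of their parameter vectors. We ask how large $N$ must be for this span to meet the Rashomon set, when nothing is known about that set except its measure.

The first part of this paper gives the guarantee. If there are $D$ parameters and the measure is rotation invariant, then slightly more than $N^*=D(1-R^{2/D})$ draws always suffice (Theorem \ref{upper}). This is at most about $2\ln(1/R)$, however large $D$ is. The Rashomon set may be any Borel set, which matters because the Rashomon sets of neural networks are generally not convex. The proof adds one random direction at a time. We show that sweeping a cone of Gaussian measure $e^{-k}$ along a random direction raises the logarithm of its measure by at least about $\frac12+\frac kD$ on average (Lemma \ref{onestep}). The term $k/D$ comes from the subadditivity of entropy. The term $\frac12$ is the gain in log-likelihood from fitting one free parameter.

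The second part shows that no further improvement is possible. The example is affine classification of two Gaussians, the first problem analyzed in \cite{cb}. By varying the dimension and the tolerance, it realizes every pair $(D,R)$ with $D\ge2$ and $0<R<1/2$. For this problem slightly fewer than $N^*$ draws fail, and so does every other data-independent way of choosing a subspace of that dimension (Theorem \ref{lower}). We then apply the results to two-layer ReLU networks and to the estimation of very small Rashomon ratios.

\section{Related work}
Besides finite random subfamilies, \cite{cb} considers thresholding after random projection, where the subfamily is infinite. It is analyzed there through a finite random subset, so the number of draws is still of order $1/R$.

Li et al.\ \cite{li} trained neural networks in random subspaces, and called the smallest dimension at which training succeeds the intrinsic dimension of the problem. Larsen et al.\ \cite{larsen} related it to the Gaussian width of the set of good parameters through Gordon's escape theorem \cite{gordon}. That theorem gives a condition under which a random subspace \emph{misses} an arbitrary set. The matching condition for \emph{meeting} a set, due to Amelunxen et al.\ \cite{almt}, requires convexity, as does the recent threshold theorem of Cheng et al.\ \cite{cheng}. Larsen et al.\ point out that in general one is only guaranteed to meet the convex hull. Width alone cannot give more: a fine finite net of the sphere has almost maximal width, and a random proper subspace misses it almost surely. For convex cones with $\ln(1/R)$ proportional to $D$, the value $N^*$ can be read off from \cite{almt} and the spherical isoperimetric inequality. Our contribution is that it holds for all sets and in all regimes.

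Three results on arbitrary sets are close to ours. Klartag and Regev \cite{kr} showed that a random subspace of dimension $D/2$ samples accurately any subset of the sphere of measure at least about $\exp(-cD^{1/3})$. Karasev, Petrunin and Plakhov \cite{kpp} proved that the ball minimizes the mean area of the shadow on a hyperplane among compact Euclidean sets of given volume. Lemma \ref{onestep} is an asymptotic inequality of a similar kind for cones, with a logarithmic mean that can be iterated. Finally, Neeman's noise stability theorem \cite{neeman} quickly implies that about $4\ln(1/R)$ draws suffice. We have not seen this consequence stated, and we record it as Proposition \ref{explicit}. That route needs nonnegative correlations. It loses a factor of two when $\ln(1/R)\ll D$ and gives nothing when $\ln(1/R)\ge D/4$.

Our proof borrows several ideas. The gain of $\frac12$ per parameter is Wilks' phenomenon \cite{wilks}. Differentiating along a rotation of two Gaussian vectors is the method of Maurey and Pisier \cite{pisier}. Averaging over a smoothing time to make a Hessian small is a device used, for example, by Eldan \cite{eldan}.

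\section{Preliminaries}
\subsection{Notation}
We consider a family $\mc F=\{f_{\bs w}:\bs w\in\R^D\setminus\{\bs 0\}\}$ and a Borel measurable loss $\bs w\mapsto L(f_{\bs w})$. The empirical loss on $n$ independent data points is $\hat L$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\phi$ and $\Phi$ for the standard normal density and distribution function. The standard Gaussian measure is $\Gamma$, and $\|\cdot\|_1$ is the norm of $L^1(\Gamma)$. A \emph{cone} is a set closed under multiplication by positive scalars. It need not be convex.

\subsection{Rashomon ratio and random subspaces}
\begin{definition}[Rashomon set and ratio]
For $\gamma\geq0$ and a probability measure $\rho$ on $\R^D\setminus\{\bs0\}$, let
\[
\Rset(\gamma)=\Bigl\{\bs w\ne\bs0: L(f_{\bs w})\le\inf_{f\in\mc F}L(f)+\gamma\Bigr\},\qquad R=\Rratio(\gamma)=\rho(\Rset(\gamma)).
\]
\end{definition}

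\begin{definition}[random subspace and critical dimension]
For independent draws $\bs w_1,\bs w_2,\dots$ from $\rho$, let
\[
E_N=\spn(\bs w_1,\dots,\bs w_N),\qquad N^*=D\bigl(1-R^{2/D}\bigr).
\]
\end{definition}

We have $N^*\le\min\{D,2\ln(1/R)\}$. Our guarantees use only that $\Rset(\gamma)$ is a Borel set, so they also cover the empirical and anchored Rashomon sets of \cite{cb}.

\subsection*{Notes about the measure $\rho$}
We assume throughout that $\rho$ is rotation invariant. This covers both examples of \cite{cb}: the uniform measure on the sphere of affine classifiers, and Gaussian first-layer weights in a two-layer network with a fixed second layer. The law of $E_N$ and the measure of a cone are then the same for $\rho$ as for $\Gamma$.

\subsection{Facts about the Gaussian measure}
For $h\ge0$ let $\Ent h=\int h\ln h\,d\Gamma-\int h\,d\Gamma\,\ln\int h\,d\Gamma$. The Ornstein--Uhlenbeck semigroup is
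\[
P_th(\bs w)=\E\, h\bigl(e^{-t}\bs w+\sqrt{1-e^{-2t}}\,\bs z\bigr),\qquad \bs z\sim\Gamma,
\]
and its generator is $\mc L=\Delta-\bs w\cdot\nabla$. For a unit vector $\bs v$, let $h^{\bs v}$ be the function obtained from $h$ by integrating out the Gaussian coordinate along $\bs v$. We use the following standard facts \cite{bgl,blm}.
\begin{itemize}
\item[(G1)] (Logarithmic Sobolev inequality) $\Ent(u^2)\le2\int\|\nabla u\|^2d\Gamma$, and $\Ent(P_th)\le e^{-2t}\Ent h$.
\item[(G2)] (Subadditivity) $\Ent h\le\sum_{i=1}^D\int h\ln(h/h^{\bs v_i})\,d\Gamma$ for every orthonormal basis $(\bs v_i)$.
\item[(G3)] (Hypercontractivity) If $\bs z,\bs z'\sim\Gamma$ are jointly Gaussian with cross-covariance $r\bs I$, where $0\le r\le1$, then $P(\bs z\in S,\bs z'\in S)\le\Gamma(S)^{2/(1+r)}\le\Gamma(S)^{1+(1-r)/2}$.
\item[(G4)] (Concentration) A $1$-Lipschitz function of $\bs z\sim\Gamma$ differs from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.
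\item[(G5)] (Pinsker's inequality) If $\int h\,d\Gamma=1$, then $\|h-1\|_1^2\le2\Ent h$.
\end{itemize}

\section{Growth of a cone along one random direction}\label{growth}
In this section $C\subset\R^D$ is a $\sigma$-compact cone with $\Gamma(C)=e^{-k}$, where $k\ge1$. We bound from below the random variable
\[
X(\bs g)=\ln\frac{\Gamma(C+\R\bs g)}{\Gamma(C)}\ge0,\qquad\bs g\sim\Gamma .
\]
Fix $\varepsilon\in(0,1)$ and $M\ge1$, and choose the following constants in order:
\begin{itemize}
\item $A>0$ such that $\E[\xi^2\one(|\xi|\le A/4)]\ge1-\varepsilon/2$ for $\xi\sim\mc N(0,1)$;
\item $\beta=\varepsilon/(4+A^2)$;
\item an integer $Q$ such that $\beta Q/8\ge e^{1+2M}$;
\item $T\in(0,1]$ such that $\exp(-\beta/(7000Q^2T))\le\beta/(50Q)$;
\item $B=2\max\{A^2,\,M/T^2,\,1+2M\}$.
\end{itemize}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They, and the meaning of ``large $k$'', depend only on $\varepsilon$ and $M$. In particular they are uniform in $D$ and $C$.

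We smooth the cone by setting
\[
h_t=e^kP_t\one_C,\qquad V_t=\ln h_t<k,\qquad d\pi_t=h_t\,d\Gamma .
\]
Then $\pi_t$ is a probability measure and $\int(k-V_t)\,d\pi_t=k-\Ent h_t$. Let
\[
J(t)=\int\|\nabla V_t\|^2d\pi_t,\qquad H(t)=\int\|\nabla^2V_t\|_F^2\,d\pi_t,\qquad \mc E(t)=\|\mc Lh_t\|_1+\sqrt{H(t)} .
\]
We also use the rotation
\[
\bs w_\theta=\bs w\cos\theta+\bs g\sin\theta,\qquad \bs g_\theta=-\bs w\sin\theta+\bs g\cos\theta,
\]
which preserves $\Gamma\otimes\Gamma$.

\begin{lemma}\label{smoothing}
For all $t,s>0$,
\begin{equation}\label{grad}
\|\nabla V_t\|^2\le\frac{2(k-V_t)}{e^{2t}-1}\le\frac{k-V_t}{t},\qquad \pi_t(V_t<-s)\le e^{-s}.
\end{equation}
Moreover, $\int_{T/4}^T\mc E(t)\,dt=O(k^{3/4})$.
\end{lemma}

\begin{proof}
Fix $\bs w$ and let $S=\{\bs z:e^{-t}\bs w+\sqrt{1-e^{-2t}}\bs z\in C\}$, so that $\Gamma(S)=e^{V_t(\bs w)-k}$. With $\bar{\bs z}=\E[\bs z\mid S]$, differentiating the Gaussian kernel gives $\nabla V_t(\bs w)=\bar{\bs z}/\sqrt{e^{2t}-1}$. By Jensen's inequality,
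\[
e^{\|\bar{\bs z}\|^2}\le\E[e^{\bar{\bs z}\cdot\bs z}\mid S]\le e^{\|\bar{\bs z}\|^2/2}/\Gamma(S).
\]
This proves the gradient bound. The tail bound holds because $h_t<e^{-s}$ on the set in question.

The higher derivatives of $V_t$ are likewise polynomials in conditional moments of $\bs z$. They grow polynomially in $\bs w$, since $\ln(1/\Gamma(S))$ grows at most quadratically. We may therefore integrate by parts and use the two identities of Bakry--\'Emery calculus \cite{bgl}:
\begin{align*}
J'(t)&=-2J(t)-2H(t),\\
\int\Bigl(\frac{\mc Lh_t}{h_t}\Bigr)^2d\pi_t&=H(t)+J(t)-\int\nabla V_t^T\,\nabla^2V_t\,\nabla V_t\,d\pi_t .
\end{align*}
The second is the integrated Bochner formula for $\pi_t$, applied to $V_t$. Indeed, $\pi_t$ has potential $\|\bs w\|^2/2-V_t$, and its generator $\mc L+\nabla V_t\cdot\nabla$ maps $V_t$ to $\mc Lh_t/h_t$.

For $t\ge T/4$, (\ref{grad}) gives $J(t)=O(k)$ and $\int\|\nabla V_t\|^4d\pi_t=O(k^2)$. The first identity then gives $\int_{T/4}^TH\le J(T/4)/2=O(k)$. The second, with the Cauchy--Schwarz inequality, gives
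\[
\mc E(t)=O\bigl(\sqrt{H(t)}+\sqrt k+\sqrt k\,H(t)^{1/4}\bigr).
\]
Integrating over $t$ and using Jensen's inequality completes the proof.
\end{proof}

We now distinguish two cases, according to whether smoothing for time $T$ destroys a fraction $\beta$ of the entropy.

\subsection{Rough cones}
If it does, then part of the cone is so fine-grained that slightly rotated copies of it are almost disjoint.

\begin{lemma}\label{rough}
If $\Ent h_T<(1-\beta)k$ and $k$ is large, then $P(X\ge1+2M)\ge1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the fine-grained part.} Let $\tau=1-e^{-2T}$ and $\bs y=e^{-T}\bs w+\sqrt\tau\bs z$, with $\bs w,\bs z\sim\Gamma$ independent. Put $\psi=\sqrt{k-V_T}$. Then $P(\bs w\in C\mid\bs y)=e^{-\psi(\bs y)^2}$, and the law of $\bs y$ given $\bs w\in C$ is $\pi_T$. We have $\int\psi^2d\pi_T>\beta k$ by assumption, and $\int(\psi^2-k)_+d\pi_T\le1$ by (\ref{grad}). Hence
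\[
\pi_T(\psi^2>\beta k/2)\ge\beta/2-1/k .
\]
By (\ref{grad}), $\|\nabla\psi\|\le1/\sqrt\tau$, so $\psi(\bs y)$ is a $1$-Lipschitz function of $\bs z$. By (G4), it lies within $0.1\sqrt{\beta k}$ of $m(\bs w)=\E[\psi(\bs y)\mid\bs w]$ with conditional probability $1-o(1)$, uniformly in $\bs w$. Let
\[
C'=\{\bs w\in C:m(\bs w)\ge0.6\sqrt{\beta k}\},\qquad R'=\Gamma(C').
\]
Since $\sqrt{1/2}>0.7$, we obtain
\begin{equation}\label{cprime}
R'\ge\beta e^{-k}/4,\qquad P\bigl(\bs w\in C',\ \psi(\bs y)^2<\beta k/4\bigr)=o(e^{-k}).
\end{equation}

\emph{Step 2: overlaps.} Let $1/(12Q\sqrt k)\le\alpha\le1/\sqrt k$. Standard Gaussian vectors $\bs w,\bs w'$ with cross-covariance $\cos(\alpha)\bs I$ can be written as
\[
\bs w=e^{-T}\bs y+\sqrt\tau\bs z_1,\qquad\bs w'=e^{-T}\bs y+\sqrt\tau\bs z_2 .
\]
Here $(\bs z_1,\bs z_2)$ is independent of $\bs y$ and has correlation $r=1-(1-\cos\alpha)/\tau$. For large $k$ we have $r\in[0,1]$ and $1-r\ge\alpha^2/(6T)$. The pair $(\bs w,\bs y)$ has the same law as in Step 1. We apply (G3) conditionally on $\bs y$ when $\psi(\bs y)^2\ge\beta k/4$, and (\ref{cprime}) otherwise. By the choice of $T$,
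\begin{equation}\label{overlap}
P(\bs w\in C',\bs w'\in C')\le e^{-k}\Bigl(o(1)+\exp\Bigl(-\frac{\beta k\alpha^2}{48T}\Bigr)\Bigr)\le\frac{\beta e^{-k}}{24Q}\le\frac{R'}{6Q}.
\end{equation}

\emph{Step 3: the union.} Let $\theta_j=j/(12Q\sqrt k)$ for $1\le j\le Q$, and let $\bs w,\bs g\sim\Gamma$ be independent. Since $C$ is a cone, $\bs w_{\theta_j}\in C'$ implies $\bs w\in C+\R\bs g$. Therefore
\[
\Gamma(C+\R\bs g)\ge\sum_jq_j(\bs g)-U(\bs g),
\]
where
\[
q_j(\bs g)=P(\bs w_{\theta_j}\in C'\mid\bs g),\qquad U(\bs g)=\sum_{i<j}P(\bs w_{\theta_i},\bs w_{\theta_j}\in C'\mid\bs g).
\]
By (\ref{overlap}), $\E U\le QR'/12$. Next, $q_j=P_s\one_{C'}$ with $e^{-s}=\sin\theta_j$. Since $\ln(1/R')\le2k$, (G1) gives $\Ent(q_j/R')\le2k\theta_j^2\le1/72$, and (G5) gives $\E|q_j-R'|\le R'/6$.

Thus $U+\sum_j|q_j-R'|$ has mean at most $QR'/4$. By Markov's inequality it is at most $QR'/2$ with probability at least $1/2$. In that case
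\[
\Gamma(C+\R\bs g)\ge QR'/2\ge\beta Qe^{-k}/8\ge e^{1+2M}e^{-k}.\qedhere
\]
\end{proof}

\subsection{Smooth cones}
In this subsection we assume that $\Ent h_T\ge(1-\beta)k$ and that $k$ is large. By Lemma \ref{smoothing} and Fubini's theorem, the function $\mc E(t)+\frac{k}{A^2}\int_{t-A^2/k}^t\mc E$ has integral $O(k^{3/4})$ over $[T/2,T]$. We can therefore fix $t\in[T/2,T]$ such that
\begin{equation}\label{goodtime}
\mc E(t)=O(k^{3/4}),\qquad\int_{t-A^2/k}^t\mc E(s)\,ds=O(k^{-1/4}).
\end{equation}
We write $h,V,\pi$ for $h_t,V_t,\pi_t$. Entropy decreases along the semigroup, so by (\ref{grad}),
\begin{equation}\label{smallloss}
\int(k-V)\,d\pi\le\beta k,\qquad J(t)\le2\beta k/T .
\end{equation}
We first show that the gradient of $V$ has order $\sqrt k$ at most points.

\begin{lemma}\label{slope}
Let $\omega=\|\nabla V\|/\sqrt k$ and $\Omega=\sqrt{2/T}$. Then $\pi(1/4\le\omega\le\Omega)\ge1-3\beta$.
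\end{lemma}

\begin{proof}
Markov's inequality and (\ref{smallloss}) give $\pi(\omega>\Omega)\le\beta$. Let $\chi=\min\{1,(2-4\omega)_+\}$ and $q=\int\chi^2d\pi$. Then $\chi=1$ where $\omega\le1/4$, $\chi=0$ where $\omega\ge1/2$, and $\|\nabla\chi\|\le4\|\nabla^2V\|_F/\sqrt k$ almost everywhere. Applying (G1) to $\chi\sqrt h$ gives
\[
\Ent(\chi^2h)\le\int\chi^2\|\nabla V\|^2d\pi+4\int\|\nabla\chi\|^2d\pi\le\frac{qk}4+\frac{64H(t)}k=\frac{qk}4+o(k).
\]
On the other hand, by (\ref{smallloss}),
\[
\Ent(\chi^2h)=\int\chi^2V\,d\pi+\int\chi^2\ln\chi^2\,d\pi-q\ln q\ge qk-\beta k-1 .
\]
Hence $\pi(\omega<1/4)\le q\le\frac43\beta+o(1)\le2\beta$.
\end{proof}

Next we show that $V$ is close to a parabola along a random circle. The height of the parabola turns out not to depend on $\omega$, which is why the gain is the same for all smooth cones.

\begin{lemma}\label{parabola}
Let $W(\bs w,\bs g)=\sup_{s\in\R}V(\bs w+s\bs g)-V(\bs w)$. If $(\bs w,\bs g)\sim\pi\otimes\Gamma$, then
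\[
\E\min\{W,B/2\}\ge(1-\varepsilon)/2 .
\]
\end{lemma}

\begin{proof}
Probabilities in this proof refer to $\pi\otimes\Gamma$. Write $\omega=\omega(\bs w)$ and $\xi=\bs g\cdot\nabla V(\bs w)/\|\nabla V(\bs w)\|$, taking $\xi=g_1$ if the gradient vanishes. Then $\xi\sim\mc N(0,1)$.

\emph{Step 1: derivatives along the circle.} Let $\varphi(\theta)=V(\bs w_\theta)-V(\bs w)$. Then $\varphi(0)=0$ and $\varphi'(0)=\sqrt k\,\omega\xi$. Since $\mc Lh/h=\Delta V-\bs w\cdot\nabla V+\|\nabla V\|^2$, we have
\begin{equation}\label{second}
\varphi''(\theta)=\bs g_\theta^T\nabla^2V(\bs w_\theta)\bs g_\theta-\bs w_\theta\cdot\nabla V(\bs w_\theta)=-\|\nabla V(\bs w_\theta)\|^2+b(\bs w_\theta,\bs g_\theta),
\end{equation}
where
\[
b(\bs w,\bs g)=\bigl(\bs g^T\nabla^2V(\bs w)\bs g-\Delta V(\bs w)\bigr)+\frac{\mc Lh(\bs w)}{h(\bs w)} .
\]
Given $\bs w$, the first term of $b$ has mean zero and variance $2\|\nabla^2V(\bs w)\|_F^2$. So by (\ref{goodtime}), the function $\zeta(\bs w,\bs g)=|b(\bs w,\bs g)|+\|\nabla^2V(\bs w)\bs g\|$ has mean $O(k^{3/4})$.

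Let $\Lambda=\frac18\ln k$ and
\[
Z=\int_{|\theta|\le A/\sqrt k}\one(\varphi(\theta)\ge-\Lambda)\,\zeta(\bs w_\theta,\bs g_\theta)\,d\theta .
\]
Where $\varphi(\theta)\ge-\Lambda$ we have $h(\bs w)\le k^{1/8}h(\bs w_\theta)$. Since the rotation preserves $\Gamma\otimes\Gamma$, every measurable $u\ge0$ satisfies
\begin{equation}\label{change}
\E\bigl[\one(\varphi(\theta)\ge-\Lambda)\,u(\bs w_\theta,\bs g_\theta)\bigr]\le k^{1/8}\,\E\,u(\bs w,\bs g).
\end{equation}
Hence $\E Z=O(k^{1/8-1/2+3/4})=O(k^{3/8})$, and $Z\le k^{2/5}$ with probability $1-o(1)$.

\emph{Step 2: the parabola.} Suppose that
\begin{equation}\label{event}
Z\le k^{2/5},\qquad1/4\le\omega\le\Omega,\qquad|\xi|\le A/4 .
\end{equation}
Consider the largest interval around $0$ inside $[-A/\sqrt k,A/\sqrt k]$ on which $\varphi\ge-\Lambda$. Since $\frac d{d\theta}\nabla V(\bs w_\theta)=\nabla^2V(\bs w_\theta)\bs g_\theta$, on this interval $\|\nabla V(\bs w_\theta)-\nabla V(\bs w)\|\le Z$. Thus $\|\nabla V(\bs w_\theta)\|^2=k\omega^2+O(k^{9/10})$. Integrating (\ref{second}) twice gives, on the same interval,
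\begin{equation}\label{lan}
\varphi(a/\sqrt k)=a\omega\xi-\frac{a^2\omega^2}2+O(k^{-1/10})=\frac{\xi^2}2-\frac{(a\omega-\xi)^2}2+O(k^{-1/10}).
\end{equation}
The right-hand side is $O(1)$, so it stays strictly above $-\Lambda$ for large $k$. By continuity, the interval is all of $[-A/\sqrt k,A/\sqrt k]$.

Fix a set $\mc A\subset[-A,A]$ of $O(1)$ points that comes within $\sqrt\beta/\Omega$ of every point of $[-A,A]$. Under (\ref{event}) we have $|\xi/\omega|\le A$, so by (\ref{lan}) some $a\in\mc A$ satisfies
\begin{equation}\label{top}
\varphi(a/\sqrt k)\ge\xi^2/2-\beta/2-o(1).
\end{equation}

\emph{Step 3: from the circle to the line.} Let $\theta=a/\sqrt k$ with $a\in\mc A$. Since $C$ is a cone, $h_t(\bs w)=e^kP(\bs w+\sqrt{e^{2t}-1}\,\bs z\in C)$ with $\bs z\sim\Gamma$. It follows that
\[
h(\bs w+\bs g\tan\theta)=h_t(\bs w_\theta/\cos\theta)=h_{t'}(\bs w_\theta),\qquad\text{where } e^{2t'}-1=(e^{2t}-1)\cos^2\theta .
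\]
By concavity of the logarithm, $t\ge t'\ge t\cos^2\theta\ge t-A^2/k$. Since $\partial_sh_s=\mc Lh_s$, (\ref{goodtime}) gives $\|h_{t'}-h\|_1=O(k^{-1/4})$. Taking $u=|h_{t'}/h-1|$ in (\ref{change}), we get
\[
P\Bigl(\varphi(\theta)\ge-\Lambda,\ h_{t'}(\bs w_\theta)<(1-k^{-1/10})h(\bs w_\theta)\Bigr)=O(k^{1/8+1/10-1/4})=o(1).
\]
We take a union bound over $\mc A$ and combine it with (\ref{top}), Step 1 and Lemma \ref{slope}. Outside an event of probability at most $4\beta$, the condition $|\xi|\le A/4$ implies $W\ge\xi^2/2-\beta$. Since $W\ge0$ always and $B/2\ge A^2/32$,
\[
\E\min\{W,B/2\}\ge\frac12-\frac\varepsilon4-4\beta\frac{A^2}{32}-\beta\ge\frac{1-\varepsilon}2 .\qedhere
\]
\end{proof}

\subsection{Lower bound for the growth of an arbitrary cone}
\begin{lemma}\label{onestep}
For all $\varepsilon\in(0,1)$ and $M\ge1$ there are constants $k_0$ and $B$ with the following property. For every $D$ and every $\sigma$-compact cone $C\subset\R^D$ with $\Gamma(C)=e^{-k}$ and $k_0\le k\le MD$,
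\[
\E\min\{X,B\}\ge(1-\varepsilon)\Bigl(\frac12+\frac kD\Bigr).
\]
\end{lemma}

\begin{proof}
If $\Ent h_T<(1-\beta)k$, then Lemma \ref{rough} gives $\E\min\{X,B\}\ge\frac12+M$, which is enough. Otherwise we use the notation of the previous subsection.

Let $\bs v=\bs g/\|\bs g\|$ and $h^*(\bs w)=\sup_sh(\bs w+s\bs g)$. The function $e^kP_t\one_{C+\R\bs g}$ dominates $h$ and is constant along lines parallel to $\bs g$. Hence it dominates $h^*$. Its integral is $e^X$. The ratio $h^*/h^{\bs v}$ is constant along the same lines, so
\[
e^X\ge\int h^*\,d\Gamma=\int\frac{h^*}{h^{\bs v}}\,d\pi .
\]
Jensen's inequality splits the growth into two nonnegative terms:
\begin{equation}\label{split}
X(\bs g)\ge\int W(\bs w,\bs g)\,d\pi(\bs w)+I(\bs v),\qquad I(\bs v)=\int\ln\frac h{h^{\bs v}}\,d\pi .
\end{equation}

Averaging (G2) over a uniformly random orthonormal basis gives $\E I\ge(\Ent h)/D\ge(1-\beta)k/D$. To truncate $I$, apply (G1) on each line parallel to $\bs v$, which gives $I(\bs v)\le\frac12\int(\bs v\cdot\nabla V)^2d\pi$. We have $\E(\bs v\cdot\bs a)^4\le3\|\bs a\|^4/D^2$ for each fixed $\bs a$. So Minkowski's inequality and (\ref{smallloss}) give
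\[
(\E I^2)^{1/2}\le\frac{J(t)}D\le\frac{2\beta k}{TD}.
\]
Since $B\ge2M/T^2$ and $k\le MD$, it follows that $\E(I-B/2)_+\le\E I^2/(2B)\le\beta k/D$. Therefore
\[
\E\min\{I,B/2\}\ge(1-2\beta)k/D\ge(1-\varepsilon)k/D .
\]
By (\ref{split}), $\min\{X,B\}\ge\int\min\{W,B/2\}\,d\pi+\min\{I,B/2\}$. Taking expectations and applying Lemma \ref{parabola} completes the proof.
\end{proof}

\section{Advantage of a large Rashomon ratio for random subspaces}
We now iterate Lemma \ref{onestep}. After each draw we project along it, and we show that the critical dimension of the projected problem drops by at least about one.

\begin{theorem}\label{upper}
For every $\varepsilon\in(0,1)$ there are constants $K,c>0$, depending only on $\varepsilon$, with the following property. Consider any family with $D$ parameters, any rotation-invariant $\rho$, and any Borel Rashomon set with ratio $R>0$. If
\[
N\ge(1+\varepsilon)\,D\bigl(1-R^{2/D}\bigr),
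\]
and in particular if $N\ge2(1+\varepsilon)\ln(1/R)$, then
\[
P\bigl(E_N\cap\Rset(\gamma)\ne\emptyset\bigr)\ge1-Ke^{-cN}.
\]
\end{theorem}

\begin{proof}
We may assume $N<D$, since otherwise $E_N=\R^D$ almost surely. By inner regularity, $\Rset(\gamma)$ has a $\sigma$-compact subset of measure $R$. Let $C$ be the cone of positive multiples of its points. Then $C$ is $\sigma$-compact, $\Gamma(C)=\rho(C)\ge R$, and a subspace that meets $C$ also meets $\Rset(\gamma)$. We may take the draws $\bs w_i$ from $\Gamma$.

Let $\eta=\varepsilon/8$, so that $N^*\le(1-4\eta)N$. Choose $M\ge1$ with $(1+2M)e^{-2M}\le\eta$, and take $k_0$ and $B$ from Lemma \ref{onestep} for $\eta$ and $M$. Define
\[
\kappa_j=-\ln\Gamma(C+E_j),\qquad\Psi(\kappa,n)=n\bigl(1-e^{-2\kappa/n}\bigr),\qquad\Psi_j=\Psi(\kappa_j,D-j).
\]
The sequence $\kappa_j$ is nonincreasing, $\Psi_j\ge0$, and $\Psi_0\le N^*$.

The function $\Psi$ is jointly concave, being the perspective of a concave function. Its tangent plane at $(\kappa_j,D-j)$ gives, with $y=2\kappa_j/(D-j)$,
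\[
\Psi_j-\Psi_{j+1}\ge Y_j:=2e^{-y}\min\{\kappa_j-\kappa_{j+1},B\}+1-(1+y)e^{-y}.
\]
Note that $0\le Y_j\le2B+1$. We claim that
\begin{equation}\label{drift}
\E[Y_j\mid\bs w_1,\dots,\bs w_j]\ge1-\eta\qquad\text{whenever }\kappa_j\ge k_0 .
\end{equation}
If $y>2M$, this holds by the choice of $M$. Suppose that $y\le2M$. The projection of $C$ to $E_j^\perp$ is a $\sigma$-compact cone of Gaussian measure $e^{-\kappa_j}$ in dimension $D-j$. The projection of $\bs w_{j+1}$ is a standard Gaussian vector in that space, and the corresponding growth $X$ equals $\kappa_j-\kappa_{j+1}$. By Lemma \ref{onestep}, the conditional mean of $Y_j$ is at least
\[
(1-\eta)(1+y)e^{-y}+1-(1+y)e^{-y}\ge1-\eta .
\]
This proves (\ref{drift}).

Redefine $Y_j=1$ once $\kappa_j<k_0$, and let $N_1=\lceil(1-\eta)N\rceil$. If $\kappa_{N_1}\ge k_0$, then $\sum_{j<N_1}Y_j\le\Psi_0\le(1-4\eta)N$. The conditional means of these terms add up to at least $(1-2\eta)N$. By the Azuma--Hoeffding inequality,
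\[
P(\kappa_{N_1}\ge k_0)\le\exp\bigl(-8\eta^2N/(2B+1)^2\bigr).
\]
If $\kappa_{N_1}<k_0$, then each of the remaining $N-N_1\ge\eta N-1$ draws lies in $C+E_{N_1}$ with probability at least $e^{-k_0}$, independently of the others. One such draw is enough for $E_N$ to meet $C$. The probability that there is none is at most $\exp(-e^{-k_0}(\eta N-1))$. Adding the two bounds proves the theorem.
\end{proof}

The constant $c$ produced by this proof is very small. For numerical use we record the following consequence of Neeman's theorem. It has explicit constants, but leading factor $4$ in place of $2$.

\begin{proposition}\label{explicit}
If $R=e^{-k}<1/2$ and $N\ge4k$, then $E_N$ misses $\Rset(\gamma)$ with probability at most $\exp(-(N-4k)^2/(12N))$.
\end{proposition}

\begin{proof}
Neeman \cite{neeman} considers finitely many jointly Gaussian vectors $\bs z_i\sim\Gamma$ with cross-covariances $m_{ij}\bs I$, where $m_{ij}\ge0$. He proves that $P(\bs z_i\in S_i\text{ for all }i)$ does not decrease when the sets $S_i$ are replaced by parallel half-spaces of the same Gaussian measures.

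Take $C$ and $\bs w_i\sim\Gamma$ as in the previous proof. Apply the theorem to the complement of $C$ and the vectors $\sum_iu_i\bs w_i$, where $\bs u$ runs over increasingly dense finite sets of nonnegative unit vectors. Since $\Phi^{-1}(1-R)\le\sqrt{2k}$, the probability of a miss is at most $P(\sum_{i\le N}(\xi_i)_+^2\le2k)$, with $\xi_i$ independent standard normal variables. The summands are nonnegative, with mean $1/2$ and second moment $3/2$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds this probability by $\exp(-(N/2-2k)^2/(3N))$.
\end{proof}

\section{A matching lower bound from a mixture of two Gaussians}
Let the label $y=\pm1$ be uniform and let $\bs x\mid y\sim\mc N_d(y\bs\mu,\sigma^2\bs I)$. We use the affine classifiers $\sign(\bs p\cdot\bs x+p_0)$, with $(\bs p,p_0)$ uniform on the unit sphere of $\R^D$, where $D=d+1$. For the 0/1 loss, the best accuracy is $\Phi(s)$ with $s=\|\bs\mu\|/\sigma$.

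\begin{theorem}\label{lower}
Fix $\|\bs\mu\|>0$, $\sigma>0$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For each $d$, the ratio $R$ takes every value in $(0,1/2)$ as $\gamma$ runs over $(0,\Phi(s)-1/2)$.
\item[(ii)] There is a constant $K$ such that, for all $d$, all $\gamma$ in this interval and all $N\le(1-\varepsilon)N^*$,
\[
P\bigl(E_N\cap\Rset(\gamma)\ne\emptyset\bigr)\le K/N^* .
\]
\item[(iii)] If $E_N$ is replaced by an $N$-dimensional subspace with any other distribution, the bound in (ii) still holds for some direction of $\bs\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\bs p\ne\bs0$, let $u$ be the cosine of the angle between $\bs p$ and $\bs\mu$, and let $b=p_0/(\sigma\|\bs p\|)$. Under $\rho$, the variables $u$ and $b$ are independent. The accuracy exceeds $1/2$ by
\[
G(u,b)=\frac{\Phi(su+b)+\Phi(su-b)-1}2=\frac12\int_{-su}^{su}\phi(b+x)\,dx .
\]
It is positive exactly when $u>0$. In that case it decreases strictly in $|b|$, and
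\begin{equation}\label{edge}
e^{-b^2/2}\bigl(\Phi(su)-\tfrac12\bigr)\le G(u,b)\le\Phi(su)-\tfrac12 .
\end{equation}
Classifiers with $\bs p=\bs0$ have accuracy $1/2$ and lie outside the Rashomon set.

(i) By strict monotonicity, each positive level set of $G$ has measure zero. So $R$ is continuous in $\gamma$, with limits $0$ and $\rho(u>0)=1/2$ at the ends of the interval.

(ii) and (iii). By enlarging $K$ we may assume that $N^*$ is large, and then $d\ge N^*-1$ is large too. Define $u_0\in(0,1)$ by $\Phi(su_0)=\Phi(s)-\gamma$. By (\ref{edge}), every point of the Rashomon set has $u\ge u_0$.

We first bound $N^*$ in terms of $u_0$. Let $\eta=\varepsilon/8$. The quotient $(\Phi((1+\eta)a)-\frac12)/(\Phi(a)-\frac12)$ has infimum greater than $1$ over $a\in(0,s]$. So by (\ref{edge}) there is $b_0>0$, depending only on $\eta$ and $s$, such that the Rashomon set contains
\[
\{u\ge(1+\eta)u_0,\ |b|\le b_0\}.
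\]
For large $d$ we have $\rho(|b|\le b_0)\ge1/2$, and the density of $u$ is at least $\frac{\sqrt d}5(1-u^2)^{D/2}$. Let $v=(1+\eta)u_0+d^{-1/2}$. If $v<1$, integrating the density over $[(1+\eta)u_0,v]$ gives $R\ge\frac1{10}(1-v^2)^{D/2}$. Hence
\[
N^*\le Dv^2+2\ln10 ,
\]
and this also holds if $v\ge1$. Since $(1+\eta)^{-2}\ge1-\varepsilon/4$, for large $N^*$ we obtain
\begin{equation}\label{uzero}
u_0^2d\ge(1-\varepsilon/2)N^* .
\end{equation}

Now fix a subspace $E\subset\R^D$ of dimension $N$, and let the direction $\hat{\bs\mu}$ of $\bs\mu$ be uniformly random. The vectors $\bs p$ with $(\bs p,p_0)\in E$ form a subspace of $\R^d$ of dimension at most $N$. If $E$ meets the Rashomon set, then the projection of $\hat{\bs\mu}$ to this subspace has squared length at least $u_0^2$. That squared length has mean at most $N/d$ and variance at most $2N/d^2$. By Chebyshev's inequality and (\ref{uzero}), the probability is at most
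\[
\frac{2N}{(u_0^2d-N)^2}\le\frac8{\varepsilon^2N^*}.
\]
Averaging over any distribution of $E$ proves (iii). For the uniformly distributed $E_N$, the probability does not depend on $\hat{\bs\mu}$, which proves (ii).
\end{proof}

Let $N_\gamma$ be the least $N$ for which $E_N$ meets $\Rset(\gamma)$ with probability at least $1/2$. Theorems \ref{upper} and \ref{lower} together determine its worst case.

\begin{corollary}\label{exact}
The largest value of $N_\gamma$ over all problems with $D$ parameters and Rashomon ratio $R$ is $(1+o(1))D(1-R^{2/D})$, where $o(1)\to0$ as $D(1-R^{2/D})\to\infty$.
\end{corollary}

\section{Application of the theorems}
\subsection{Learning in the span of a few random ReLU networks}
Consider the networks $m^{-1/2}\sum_{r=1}^ma_r\max\{\bs u_r\cdot\bs x,0\}$ of \cite{cb}, with fixed signs $a_r$ and independent $\bs u_r\sim\mc N(\bs0,\kappa^2\bs I)$. A network predicts $+1$ when its output is positive and $-1$ otherwise. We use the 0/1 loss and the parameter $\bs w=(\bs u_1,\dots,\bs u_m)$.

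\begin{corollary}
Let $N\ge(1+\varepsilon)N^*$, and let $\hat f$ minimize $\hat L$ over $\mc F_1=\{f_{\bs w}:\bs w\in E_N\setminus\{\bs0\}\}$. With probability at least $1-2\delta-Ke^{-cN}$, where $K$ and $c$ are as in Theorem \ref{upper},
\[
L(\hat f)\le\inf_{f\in\mc F}L(f)+\gamma+\sqrt{\frac8n\Bigl(2N\ln(2nm+1)+\ln\frac4\delta\Bigr)}+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\]
\end{corollary}

\begin{proof}
On $2n$ data points, the $2nm$ pre-activations are linear functions on $E_N$. By Sauer's lemma they produce at most $(2nm+1)^N$ activation patterns. Within one pattern the $2n$ outputs are linear too. So $\mc F_1$ produces at most $(2nm+1)^{2N}$ labelings. The Vapnik--Chervonenkis bound, in the form used in \cite[Theorem 2]{cb}, shows that $L-\hat L$ is at most the first square root on all of $\mc F_1$, with probability $1-\delta$.

By Theorem \ref{upper}, with probability $1-Ke^{-cN}$ the family $\mc F_1$ contains a member $f$ of the Rashomon set, which can be chosen independently of the data. By Hoeffding's inequality, $\hat L(f)-L(f)$ is at most the second square root with probability $1-\delta$. It remains to use $\hat L(\hat f)\le\hat L(f)$.
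\end{proof}

To see the scale of the saving, take a ratio of $10^{-39}$ and ask for a $99\%$ chance of meeting the Rashomon set. A finite random subfamily needs about $4.6\times10^{39}$ networks. By Proposition \ref{explicit}, the span of $540$ networks suffices, for any width and any input dimension.

\subsection{Estimating a small Rashomon ratio}
The Monte Carlo estimate of \cite{cb} has an additive error, so it needs about $1/R$ draws to tell $R$ from zero. The number $N_\gamma$ carries information on a logarithmic scale.

\begin{corollary}
For each $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that every problem satisfies
\[
\Rratio(\gamma)\le\exp\Bigl(-\frac{N_\gamma-K_\varepsilon}{2(1+\varepsilon)}\Bigr).
\]
If the loss is invariant under positive scaling of $\bs w$ and $\lambda$-Lipschitz on the unit sphere, then also, for every $\eta>0$,
\[
\Rratio(\gamma+\eta)\ge\tfrac12(1+2\lambda/\eta)^{-N_\gamma}.
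\]
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives $N_\gamma\le2(1+\varepsilon)\ln(1/R)+K_\varepsilon$, which is the first bound. For the second, take an $(\eta/\lambda)$-net of the unit sphere of $\R^{N_\gamma}$ with at most $(1+2\lambda/\eta)^{N_\gamma}$ points. Map it into $\R^D$ by a uniformly random linear isometry. With probability at least $1/2$ the image of the isometry meets $\Rset(\gamma)$, and then a point of the net lands in $\Rset(\gamma+\eta)$. Each point is mapped to a uniform unit vector, so a union bound finishes the proof.
\end{proof}

The number $N_\gamma$ is the version for linear subspaces of the intrinsic dimension of \cite{li}, where the subspace is shifted by an initial point $\bs w_0$. When the Rashomon set is an open cone, our upper bound holds for every shift: if $\bs w\in E_N\cap\Rset(\gamma)$, then $\bs w_0+s\bs w\in\Rset(\gamma)$ for large $s$. This covers affine classifiers and the networks above under the empirical 0/1 loss, with a zero output counted as an error.

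\section{Conclusion}
The guarantee of \cite{cb} for random subfamilies requires about $1/R$ draws. We showed that allowing linear combinations of the draws reduces this number to $(1+o(1))D(1-R^{2/D})$ for every measurable Rashomon set. Affine classification of two Gaussians shows that it cannot be reduced further. To first order, then, an irregular Rashomon set is never harder to reach than a cap of the same measure.

These results concern the existence of a good classifier in the subspace. Finding it is an optimization problem in $N$ variables, which is convex when the loss is convex in the parameters, and for which we make no claim otherwise. The results are also asymptotic. We do not know the second-order term in Corollary \ref{exact}, or which sets minimize the probability of meeting $E_N$ for given finite $D$, $N$ and $R$.

\end{document}
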